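# Exact Approximation Thresholds for Subset Selection with Dynamic Budgets and Subadditive Costs on Small Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for a set that maximizes a monotone objective while its cost stays within a budget, which may change over time. For nonlinear costs, the guarantees of POMC, EAMC and FPOMC refer to a reduced budget and can be vacuous. We determine the best ratio against the true optimum when the items are grouped into sites of bounded size, each site has a monotone subadditive cost, and the costs of different sites add up. For every site cost and all lower bounds $0\le\alpha\le\gamma<1$, $\gamma>0$, on the two standard submodularity ratios, the threshold in the value oracle model is $1-e^{-\lambda}$, with $\lambda$ given explicitly. One population, built in polynomial time, comes within any fixed $\epsilon$ of it for all budgets. Exceeding it by $\epsilon$ takes exponentially many evaluations, although the cost is fully known. If only $\gamma$ is bounded, every nonlinear site cost makes the threshold jump at $\gamma=1$, and the transition occurs when $1-\gamma$ has order $1/\log n$. With large flat-rate sites and any fixed $\gamma<1$, even sparse regression is NP-hard to approximate within $n^{-1+\epsilon}$.

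## 1 Introduction

The subject of this paper is the problem

$$\arg\max\nolimits_{X\subseteq V} f(X)\quad \text{s.t.}\quad c(X)\le B, \tag{1}$$

where $|V|=n$, the functions $f$ and $c$ are monotone, and the budget $B$ may change. The objective need not be submodular, as in sparse regression. The cost need not be linear: two sensors at one location share a trip, and two features from one laboratory test share a fee.

The case $c(X)=|X|$ is understood. The optimal ratio is $1-e^{-\gamma_f}$, where $\gamma_f$ is the submodularity ratio of Das and Kempe [2018; Harshaw *et al.*, 2019].

For general costs, a line of algorithms attains the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ [Zhang and Vorobeychik, 2016; Qian *et al.*, 2017; Bian *et al.*, 2020], and FPOMC [Bian *et al.*, 2021] maintains it efficiently as $B$ changes. This guarantee makes two concessions. It uses a more demanding ratio $\alpha_f\le\gamma_f$, and it compares with the optimum for a smaller budget. Are these concessions forced by the problem? What is the best ratio for a given cost function?

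We answer both questions for *separable* costs with sites of bounded size. Here $V$ is split into sites, each site has an arbitrary monotone subadditive cost, and the site costs add up. For a site cost $c_0$, let

$$\lambda_{\alpha,\gamma}(c_0)=\min_{A,\,u}\ \frac{c_0(A)}{u(A)}\ \max_{\emptyset\ne S\subseteq A}\frac{\alpha\, u(S)+(\gamma-\alpha)\max_{v\in S}u(v)}{c_0(S)}. \tag{2}$$

The minimum is over nonempty subsets $A$ of the site and nonzero weights $u\ge0$ on $A$, and $u(S)=\sum_{v\in S}u(v)$.

Our main result concerns objectives with $\alpha_f\ge\alpha$ and $\gamma_f\ge\gamma$, where $0\le\alpha\le\gamma<1$ and $\gamma>0$. For every fixed subadditive $c_0$, **the approximation threshold in the value oracle model is exactly $1-e^{-\lambda_{\alpha,\gamma}(c_0)}$** (Theorems 3 and 4). Our algorithm approaches it for all budgets at once. Some cases are listed below, where $\Lambda=\max_{S\neq\emptyset}\sum_{v\in S}c_0(v)/c_0(S)$ is the largest discount that a site offers.

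| Site cost | Assumption on $f$ | Exponent $\lambda$ |
|---|---|---|
| any subadditive cost | $\alpha_f\ge\alpha$ | $\alpha$ |
| any subadditive cost | $\gamma_f\ge\gamma$, with $\gamma<1$ | $\gamma/\Lambda$ |
| flat rate for $k$ items | both | $\alpha+(\gamma-\alpha)/k$ |

So for these costs, one of the two concessions can be withdrawn, but not both. With $\alpha_f$, the full budget can serve as the benchmark. With $\gamma_f$ alone, the discount enters the exponent in full, whatever the site cost is.

This makes the threshold discontinuous. If items are sold two for the price of one, it is $1-1/e\approx0.632$ for submodular objectives, but less than $1-e^{-1/2}\approx0.393$ for every fixed $\gamma<1$. We locate the transition at $1-\gamma=\Theta(1/\log n)$ (Corollary 2).

Finally, we consider sites of unbounded size, with only $\gamma_f\geq\gamma$ assumed for a fixed $\gamma\in(0,1)$. If no useful item costs more than $B/2$, the optimal ratio has order $1/\Lambda$ already with polynomially many sites (Proposition 2 and Theorem 6). For sparse regression with flat-rate sites, the ratio $n^{-1+\epsilon}$ is NP-hard to achieve (Theorem 7).

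## 2 Subset Selection with Separable Cost Constraints

All set functions are monotone and vanish on $\emptyset$. We write $f(T\mid X)=f(X\cup T)-f(X)$ and identify $v$ with $\{v\}$.

**Definition 1 (Submodularity Ratios).** *The ratios $\alpha_f$ and $\gamma_f$ are the largest numbers in $[0,1]$ such that, for all $X\subseteq Y$, $v$ and $T$,*

$$f(v\mid X)\ge\alpha_f\, f(v\mid Y),\qquad \sum\nolimits_{v\in T}f(v\mid X)\ge\gamma_f\, f(T\mid X).$$

*We call $f$ an $(\alpha,\gamma)$-function if $\alpha_f\ge\alpha$ and $\gamma_f\ge\gamma$.*

Telescoping gives $\alpha_f\le\gamma_f$, and either ratio equals 1 iff $f$ is submodular. Throughout, $0\le\alpha\le\gamma\le1$ and $\gamma>0$. If $T_1,\dots,T_m$ each have at most $k$ items, monotonicity gives

$$\sum\nolimits_i f(T_i\mid X)\ \ge\ \frac1k\sum\nolimits_i\sum\nolimits_{v\in T_i}f(v\mid X)\ \ge\ \frac{\gamma_f}{k}\,f\Big(\bigcup\nolimits_i T_i\ \Big|\ X\Big). \tag{3}$$

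**Definition 2 (Separable Cost).** *A site cost is a monotone set function that is positive on nonempty sets. A cost is separable if $c(X)=\sum_{i=1}^N c_i(X\cap V_i)$, where the sites $V_1,\dots,V_N$ partition $V$ and each $c_i$ is a site cost. A bundle is a nonempty subset of one site.*

We write $k$ for the largest site size, and $c_0^{N}$ for the separable cost with $N$ copies of $c_0$. A cost is *subadditive* if $c(X\cup Y)\le c(X)+c(Y)$. Submodular costs are subadditive, and so is the length of a shortest tour from a depot.

**Definition 3 (Dynamic Problem).** *Given $c$, a value oracle for $f$ and a sequence of budgets, find a solution of Eq. (1) for each budget $B$. The optimal value is denoted by $\mathrm{OPT}_B$.*

Algorithms may evaluate $f$ on any set. The *threshold* of a class of instances is the supremum of the ratios that randomized algorithms can guarantee in expectation with polynomially many evaluations.

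We abbreviate the numerator in Eq. (2) by

$$\phi_u(S)=\alpha\,u(S)+(\gamma-\alpha)\max\nolimits_{v\in S}u(v),\qquad \phi_u(\emptyset)=0.$$

**Proposition 1.** *Every site cost satisfies $\alpha\le\lambda_{\alpha,\gamma}\le\gamma$ and $\lambda_{0,\gamma}=\gamma/\Lambda$. The setup cost $c_0(S)=1+(1-\kappa)(|S|-1)$ on $k$ items, with $0\le\kappa\le1$, has*

$$\lambda_{\alpha,\gamma}=\frac{\gamma+(k-1)\max\{\alpha,(1-\kappa)\gamma\}}{k}.$$

*Proof.* Taking $S=A$ gives $\lambda\ge\alpha$, and taking $|A|=1$ gives $\lambda\le\gamma$.

For $\alpha=0$, the inner maximum is $\gamma\max_{v\in A}u(v)/c_0(v)$. For fixed $u(A)$, it is smallest when $u(v)$ is proportional to $c_0(v)$, which gives $\gamma/\Lambda$.

For the setup cost, the inner maximum is convex and symmetric in $u$, so uniform weights are optimal. The quotient is then monotone in $|S|$, so it is largest at $|S|=1$ or $S=A$. This gives the stated formula with $|A|$ in place of $k$, and that expression is nonincreasing in $|A|$. □

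The case $\kappa=1$ is the *flat rate*.

## 3 Previous Algorithms

### 3.1 Greedy Algorithms for Linear Costs

**Theorem 1.** [Das and Kempe, 2018; Harshaw *et al.*, 2019] *For $c(X)=|X|$ and $\gamma_f\ge\gamma$, the greedy algorithm has ratio $1-e^{-\gamma}$, and no polynomial-time algorithm in the value oracle model improves it by a constant.*

For submodular objectives, the optimal ratio $1-1/e$ [Nemhauser and Wolsey, 1978] extends to linear costs by partial enumeration [Khuller *et al.*, 1999; Sviridenko, 2004].

### 3.2 Pareto Optimization for General Costs

Let $K_B$ be the largest size of a feasible set and $\kappa_c$ the total curvature of $c$. When $c$ can be evaluated exactly, let $\tilde X$ be optimal for the budget

$$B\cdot\alpha_c\big(1+\alpha_c^2(K_B-1)(1-\kappa_c)\big)/K_B. \tag{4}$$

**Theorem 2.** [Bian *et al.*, 2021] *If all single items are feasible and all marginal costs are positive, FPOMC reaches the value $(\alpha_f/2)(1-e^{-\alpha_f})f(\tilde X)$ in expected time $O(n^2K_B)$.*

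Bian *et al.* also bound the time to regain this ratio after a budget change, as do Roostapour *et al.* [2019] for POMC and Liu and Qian [2024] for BPODC. These guarantees say nothing when $\alpha_f=0$. They also degenerate near a flat rate, where Eq. (4) can fall below the price of one item.

### 3.3 Other Results for Nonlinear Costs

Iyer and Bilmes [2013] give curvature-dependent algorithms and lower bounds for submodular objectives and costs. Their lower bounds hide the optimum in a specially built cost oracle. Ye *et al.* [2023] and Srivastava and Teng [2026] analyze greedy algorithms under other nonlinear costs. For routing costs and submodular objectives, Belgi and Nutov [2026] obtain an $O(\log n)$-approximation in polynomial time.

We know of no earlier result that gives the threshold for each explicitly known site cost, or its joint dependence on the two ratios.

## 4 The POB Algorithm

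Algorithm 1, Pareto Optimization with Bundles (POB), grows greedy chains from small seeds and keeps the solutions that are not dominated in value and cost. It does not use $B$, $\alpha_f$ or $\gamma_f$.

**Algorithm 1** POB Algorithm

**Input**: a monotone objective $f$ and a separable subadditive cost $c$
**Parameter**: a positive integer $L$
**Output**: a population $P$
**Process**:

```
1: Let P = Seeds = all unions of at most L bundles, including ∅
2: for each X0 in Seeds and each π in {c(T) : T is a bundle} do
3:     X = X0
4:     while some bundle T has c(T) ≤ π and f(T | X) > 0 do
5:         Choose such a T with the largest f(T | X) / c(T)
6:         X = X ∪ T;  P = P ∪ {X}
7:     end while
8: end for
9: Delete dominated solutions from P, sort P by cost, and return P
```

When a new budget arrives, binary search finds the best feasible member of $P$, with no further evaluation of $f$.

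The ingredients are classical. Adding several items per step goes back to Nemhauser *et al.* [1978]. Guessing the most expensive parts of an optimum and discarding some to free budget appears in Badanidiyuru *et al.* [2012]. The new part is the exact rate at which line 5 makes progress, and the proof that this rate is optimal.

## 5 Theoretical Analysis

We prove the guarantee of POB (Theorem 3) and then the matching lower bound (Theorem 4). Theorem 5 treats objectives very close to submodular, and Theorems 6 and 7 treat large sites.

### 5.1 The Approximation Guarantee

Theorem 3 rests on an inequality that uses both ratios together. For $\alpha=\gamma=1$, the weights below are the greedy vector of Edmonds [1970].

**Lemma 1.** *Let $f$ be an $(\alpha,\gamma)$-function and $X,Y\subseteq V$. There are weights $u\ge0$ on $Y$ such that $u(Y)\ge f(Y\mid X)$, and $\phi_u(S)\le f(S\mid X)$ for all $S\subseteq Y$.*

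*Proof.* Let $g=f(\cdot\mid X)$, which is again an $(\alpha,\gamma)$-function. List $Y$ as $v_1,v_2,\dots$ with $g(v_1)\ge g(v_2)\ge\cdots$, and let $Y_j=\{v_1,\dots,v_{j-1}\}$. Define

$$b_j=\min_{W\subseteq Y_j}g(v_j\mid W),\qquad u(v_j)=\min\{g(v_j)/\gamma,\ b_j/\alpha\},$$

where the second term is $+\infty$ if $\alpha=0$.

Let $E$ consist of the items for which the first term attains the minimum. By Definition 1,

$$g(Y)=g(E)+\sum_{v_j\notin E}g(v_j\mid E\cup Y_j)\le\sum_{v_j\in E}\frac{g(v_j)}{\gamma}+\sum_{v_j\notin E}\frac{b_j}{\alpha}=u(Y).$$

Now let $v_a$ be the first item of a nonempty $S\subseteq Y$, and let $u^*=\max_{v\in S}u(v)$. The ordering gives $\gamma u^*\le g(v_a)$. Adding the items of $S$ in order,

$$g(S)\ge g(v_a)+\sum_{v_j\in S\setminus v_a}b_j\ge\gamma u^*+\alpha\big(u(S)-u(v_a)\big)\ge\gamma u^*+\alpha\big(u(S)-u^*\big)=\phi_u(S).\qquad□$$

Call $\rho>0$ a *valid rate* if, for every $X$ and every nonempty $Y$, some bundle $T\subseteq Y$ satisfies

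$$f(T\mid X)/c(T)\ \ge\ \rho\, f(Y\mid X)/c(Y).$$

**Lemma 2.** *Let $c$ be separable and subadditive, and let $\rho$ be a valid rate. For every $B\geq0$, the population of POB contains a feasible set of value at least $(1-e^{-\rho})\big(1-(e/L)^{\gamma_f/k}\big)\mathrm{OPT}_B$.*

*Proof.* Let $O$ be optimal, and let $O_1,O_2,\dots$ be its nonempty intersections with the sites, in nonincreasing order of cost. If there are at most $L$ of them, $O$ is a seed. Assume that there are more.

We first find an expensive bundle that can be dropped. For $J\subseteq\{1,\dots,L\}$, let $h(J)=f(O)-f(O\setminus\bigcup_{j\in J}O_j)$. Eq. (3) gives

$$\sum\nolimits_{j\in J}\big(h(J)-h(J\setminus j)\big)\ge(\gamma_f/k)\,h(J).$$

So removing a suitable index from $J$ multiplies $h$ by at most $1-\gamma_f/(k|J|)$. Going from $|J|=L$ down to $|J|=1$, we obtain $j\le L$ with

$$f(O)-f(O\setminus O_j)\le f(O)\prod_{i=2}^{L}\Big(1-\frac{\gamma_f}{ki}\Big)\le(e/L)^{\gamma_f/k}f(O).$$

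Consider the chain with $X_0=\bigcup_{i\le L,\,i\ne j}O_i$ and $\pi=c(O_j)$. Put $Y=\bigcup_{i>L}O_i$ and $W=f(X_0\cup Y)=f(O\setminus O_j)$. Every bundle inside $Y$ costs at most $\pi$, and $f(Y\mid X)\ge W-f(X)$ along the chain. Hence the chain continues while $f(X)<W$, and each such step satisfies

$$W-f(X\cup T)\le e^{-\rho\, c(T)/c(Y)}\,(W-f(X)).$$

Take the first $X$ for which $f(X)\ge W$ or the prices of the added bundles sum to at least $c(Y)$. Then $f(X)\ge(1-e^{-\rho})W$. The prices sum to at most $c(Y)+\pi$, so subadditivity gives

$$c(X)\le c(X_0)+c(Y)+\pi=c(O)\le B.$$

Line 9 keeps $X$ or a solution that dominates it. □

**Theorem 3.** *Let $c$ be separable and subadditive with sites of size at most $k$. Let $f$ be an $(\alpha,\gamma)$-function and $\lambda=\min_i\lambda_{\alpha,\gamma}(c_i)$. For $0<\epsilon\le1/2$ and $L=\lceil e\cdot\epsilon^{-k/\epsilon}\rceil$, POB runs in time $(2^kn)^{L+O(1)}$. For every $B\geq 0$, its population contains a set $X$ with $c(X)\le B$ and*

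$$f(X)\ge(1-e^{-\lambda}-\epsilon)\cdot\mathrm{OPT}_B.$$

*Proof.* There are at most $2^kn$ bundles, and a chain has at most $n$ steps. This gives the running time.

If $\gamma<\epsilon$, then $\lambda<\epsilon$ and the bound is trivial. Otherwise $(e/L)^{\gamma_f/k}\le\epsilon$, so by Lemma 2 it suffices to show that $\lambda$ is a valid rate.

Let $f(Y\mid X)>0$, since there is nothing to prove otherwise, and take $u$ from Lemma 1. Both $u$ and $c$ add over sites, so some nonempty $A=Y\cap V_i$ has $u(A)/c(A)\ge u(Y)/c(Y)>0$. By Eq. (2), some bundle $T\subseteq A$ satisfies

$$\frac{f(T\mid X)}{c(T)}\ge\frac{\phi_u(T)}{c(T)}\ge\lambda\,\frac{u(A)}{c(A)}\ge\lambda\,\frac{f(Y\mid X)}{c(Y)}.\qquad□$$

The enumeration serves only to handle expensive bundles. If every site costs at most $\pi\le B$, the single chain from $\emptyset$ that allows all bundles has ratio $1-e^{-\lambda(1-\pi/B)}$, using $O(2^kn^2)$ evaluations. To see this, take $Y=O$ and stop once the prices sum to at least $B-\pi$.

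### 5.2 The Matching Lower Bound

We hide an optimum among many identical sites, following Nemhauser and Wolsey [1978], Vondrák [2013] and Harshaw *et al.* [2019]. The new device is a slow change of behavior inside the hidden sites. When few of them are used, their items overlap in value as much as $\alpha$ permits. The overlap fades with the *logarithm* of the number of hidden sites in use, and such a slow change hardly affects $\gamma_f$.

We need two auxiliary facts.

**Lemma 3.** *Let $f,f_1,f_2$ be $(\alpha,\gamma)$-functions.*

1. *Nonnegative combinations of them, and $\min\{f,b\}$ for $b\ge0$, are $(\alpha,\gamma)$-functions.*
2. *If $\psi(0)=0$ and the difference quotients of $\psi$ on the range of $f$ lie in $[\ell,1]$, with $\ell>0$, then $\psi\circ f$ is an $(\ell\alpha,\ell\gamma)$-function.*
3. *If $f_1,f_2\le1$ depend on disjoint sets of items, then $1-(1-f_1)(1-f_2)$ is an $(\alpha,\gamma)$-function.*

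*Proof.* (1) The defining inequalities are linear in $f$. The gain of $T$ under $\min\{f,b\}$ is $\min\{f(T\mid X),d\}$, where $d=\max\{b-f(X),0\}$. The claim for $\alpha$ holds because $d$ does not increase with $X$. The claim for $\gamma$ follows from $\sum_v\min\{a_v,d\}\ge\min\{\sum_va_v,d\}$ for $a_v\geq0$.

(2) Every gain is multiplied by a factor in $[\ell,1]$.

(3) The gain of $T$ at $X$ is at most $(1-f_2(X))f_1(T\mid X)+(1-f_1(X))f_2(T\mid X)$, with equality for single items. Both coefficients are nonnegative and do not increase with $X$. □

**Lemma 4.** *Let $f_Z$ be a random function and $\bar f$ a fixed one, with $\Pr[f_Z(S)\ne\bar f(S)]\le p$ for every $S$. For every randomized algorithm making at most $Q$ evaluations, there is a $Z$ such that its output $S$ on $f_Z$ satisfies $f_Z(S)=\bar f(S)$ with probability at least $1-(Q+1)p$.*

*Proof.* Fix the random bits and run the algorithm on $\bar f$. With probability at least $1-(Q+1)p$, the function $f_Z$ agrees with $\bar f$ on all queries and on the output. The run on $f_Z$ is then the same. Averaging over the random bits gives a suitable $Z$. □

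**Theorem 4.** *For every site cost $c_0$ and $0<\epsilon<1$, there is a constant $C$ with the following property. Let $\gamma<1$ and $\lambda=\lambda_{\alpha,\gamma}(c_0)$, and suppose that $t=\gamma Ne^{-C/(1-\gamma)}\ge1$. There is a budget $B$ for $c_0^{N}$ such that every randomized algorithm making at most $Q$ evaluations has, on some $(\alpha,\gamma)$-function, probability at most $(Q+1)2^{-t}$ of returning a feasible set of value more than*

$$(1-e^{-\lambda}+4\epsilon)\cdot\mathrm{OPT}_B.$$

*Proof.* **Parameters.** Let $U$ be the ground set of $c_0$. Take a minimizer $(A,u^*)$ of Eq. (2) with $u^*(A)=1$. Put

$$\eta=\epsilon\min\nolimits_vc_0(v)/c_0(U),\qquad u=(1-\eta)u^*+\eta/|A|.$$

Then $u(A)=1$, and every weight is at least $u_0=\eta/|U|$. Since $\phi_u\le\phi_{u^*}+\eta$, we have

$$\phi_u(S)\le(\lambda+\epsilon)\,c_0(S)/c_0(A)\qquad\text{for all }S\subseteq A. \tag{5}$$

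Set

$$\delta=\frac{\epsilon(1-\gamma)}3,\quad \Gamma=(1+\delta)^2\gamma,\quad H=\frac1{\delta u_0},\quad \sigma=e^{-H},$$

$$M=1+\frac{H}{\gamma u_0},\quad D=\Big\lceil\frac{6M}{\sigma}\Big\rceil,\quad m=\Big\lfloor\frac ND\Big\rfloor.$$

From $(1+\delta)^2\le1+3\delta$ we get $\Gamma\le\min\{1,(1+\epsilon)\gamma\}$. Also $\sigma\le e^{-1/\delta}\le\delta/2$, so $e^\sigma\le1+\delta$.

As $u_0$ depends only on $c_0$ and $\epsilon$, we can choose $C=C(c_0,\epsilon)$ with $2D/\sigma\le e^{C/(1-\gamma)}/\gamma$. Then $t\ge1$ implies $N\ge D$ and $\sigma m\ge\sigma N/(2D)\ge t$. Let $B=m\,c_0(A)$.

**The objective.** Form $m$ disjoint groups of $D$ sites. Let $Z$ contain one site from each group, chosen uniformly and independently, and call these sites hidden. For $S\subseteq V$, let $S_i$ be the part of $S$ in the $i$-th copy of $A$. Say that $S$ *touches* site $i$ if $S_i\ne\emptyset$, and let $s(S)$ count the hidden sites that it touches.

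For $\theta\in[0,1]$ and $S\subseteq A$, define

$$g_\theta(S)=(1-\theta)\max\nolimits_{v\in S}u(v)+\theta\,u(S),\qquad g_\theta(\emptyset)=0.$$

This function is monotone and submodular. It satisfies $g_\theta(S)\le u(S)\le1$, and $0\le g_{\theta'}-g_\theta\le\theta'-\theta$ for $\theta\le\theta'$. With $\theta_0=\alpha/\gamma$, we have $\gamma g_{\theta_0}=\phi_u$.

Let $\theta(0)=\theta_0$, and let $\theta(s)=\max\{\theta_0,\ 1-\ln(m/s)/H\}$ for $1\le s\le m$. Then $\theta(m)=1$, and $\theta(s)=\theta_0$ for $s\le\sigma m$. Because $s\ln(s'/s)\le s'-s$,

$$0\le s\,\big(\theta(s')-\theta(s)\big)\le(s'-s)/H\qquad\text{for }0\le s\le s'\le m. \tag{6}$$

Define

$$x(S)=\frac1m\sum_{i\in Z}g_{\theta(s(S))}(S_i),\qquad y(S)=\frac1m\sum_{i\notin Z}g_{\theta_0}(S_i),$$

$$\chi(z)=\begin{cases}e^{-\Gamma z}&0\le z\le\sigma,\\ e^{-\Gamma\sigma}(1+\sigma-z)&\sigma\le z\le1,\end{cases}\qquad f_Z(S)=\min\big\{1-\sigma,\ 1-e^{-\Gamma y(S)}\chi(x(S))\big\}.$$

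**The ratios of $x$.** The function $x$ is monotone and depends only on the hidden copies of $A$, so we consider only these items. Fix $X$, and let $s=s(X)$ and $\theta=\theta(s)$. Call $v\notin X$ *old* if $X$ touches its site $i$, and *new* otherwise.

For an old item,

$$m\,x(v\mid X)=g_\theta(v\mid X_i)\in[\theta_0u(v),\,u(v)].$$

For a new item, Eq. (6) gives

$$u(v)\le m\,x(v\mid X)\le u(v)+1/H\le(1+\delta)u(v).$$

These bounds hold for every $X$, so $\alpha_x\ge\theta_0/(1+\delta)$.

Next let $T$ be disjoint from $X$. Split it into $T^{\rm old}$ and $T^{\rm new}$, and put $s'=s(X\cup T)$. Raising $\theta$ to $\theta(s')$ adds at most $\theta(s')-\theta$ at each of the $s$ hidden sites touched by $X$. The other hidden sites contribute at most $u(T^{\rm new})$ in total. By submodularity of $g_\theta$,

$$m\,x(T\mid X)\le\sum_{v\in T^{\rm old}}m\,x(v\mid X)+u(T^{\rm new})+s\big(\theta(s')-\theta\big).$$

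Since $s'-s\le u(T^{\rm new})/u_0$, Eq. (6) bounds the last term by $\delta\,u(T^{\rm new})$. Each new item has $u(v)\le m\,x(v\mid X)$, so $\gamma_x\ge1/(1+\delta)$.

**The ratios of $f_Z$.** The slopes of $1-\chi$ lie in $[\Gamma e^{-\sigma},1]$, and $\Gamma e^{-\sigma}\ge(1+\delta)\gamma$. By Lemma 3(2), $1-\chi(x)$ is an $(\alpha,\gamma)$-function. The function $1-e^{-\Gamma y}$ is submodular, being an increasing concave function of a monotone submodular one. By Lemma 3(3) and 3(1), $f_Z$ is an $(\alpha,\gamma)$-function.

**Hiding $Z$.** Let

$$z(S)=\frac1m\sum_{i=1}^Ng_{\theta_0}(S_i),\qquad \bar f(S)=\min\{1-\sigma,\ 1-e^{-\Gamma z(S)}\}.$$

Fix $S$. If it touches at least $Mm$ sites, then $z(S)\ge y(S)\ge(M-1)u_0=H/\gamma$. In that case $f_Z(S)=\bar f(S)=1-\sigma$ for every $Z$.

Otherwise $s(S)$ is a sum of independent indicators with mean at most $Mm/D\le\sigma m/6$. By the Chernoff bound, $s(S)\le\sigma m$ except with probability at most $2^{-\sigma m}\le2^{-t}$. When $s(S)\le\sigma m$, we have $\theta(s(S))=\theta_0$ and $x(S)\le\sigma$, so again $f_Z(S)=\bar f(S)$.

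**The gap.** The union of the hidden copies of $A$ has cost $B$ and $x=1$. As $\chi(1)\le\sigma$, we get $\mathrm{OPT}_B=1-\sigma$.

For every feasible $S$, Eq. (5) gives $\gamma z(S)\le\lambda+\epsilon$. Therefore

$$\bar f(S)\le1-e^{-(1+\epsilon)(\lambda+\epsilon)}\le1-e^{-\lambda}+3\epsilon.$$

Since $\bar f(S)\le1-\sigma$, dividing by $1-\sigma$ adds at most $\sigma\le\epsilon$. Lemma 4 completes the proof. □

For fixed parameters, $t=\Omega(n)$. Theorems 3 and 4 thus give the main result.

**Corollary 1.** *Fix a subadditive site cost $c_0$ and $0\le\alpha\le\gamma<1$ with $\gamma>0$. The threshold for $(\alpha,\gamma)$-functions under the costs $c_0^{N}$, $N\ge1$, is $1-e^{-\lambda_{\alpha,\gamma}(c_0)}$, for static and for dynamic budgets.*

### 5.3 Nearly Submodular Objectives

Theorem 4 needs $N$ to be exponential in $1/(1-\gamma)$. The next lemma shows that this is unavoidable: on much smaller ground sets, the factor $1/k$ in Eq. (3) almost disappears.

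**Lemma 5.** *For every $k$ and $0<\epsilon<1$, there is a constant $C'\geq 3$ such that, for $n\ge2$, every $X$ and all disjoint sets $T_1,\dots,T_m$ of sizes between 1 and $k$,*

$$\sum\nolimits_if(T_i\mid X)\ \ge\ \big(1-\epsilon-C'(1-\gamma_f)\ln n\big)\,f\Big(\bigcup\nolimits_iT_i\ \Big|\ X\Big).$$

*Proof.* Write $\gamma=\gamma_f$. We may assume $\gamma\ge1/2$, since otherwise the coefficient is negative. Replace $f$ by $f(\cdot\mid X)$, and put $\Sigma=\sum_if(T_i)$ and $W=f(\bigcup_iT_i)$. Choose $r\in(0,1)$ with $(1-r^{2k})^{1/(2k)}=\epsilon/2$.

The idea is to let the items of each $T_i$ arrive one after another, so that a short time interval adds at most one of them. Write $T_i=\{v_{i1},v_{i2},\dots\}$, and draw independent uniform $\omega_i\in[0,1]$. For $p\in[0,1]$, let

$$S_p=\{v_{ij}:\omega_i\le p\,r^{2(j-1)}\},\qquad\Phi(p)=\mathbb E f(S_p).$$

If each $T_i$ is given its own parameter $p_i$, the expectation is affine in each $p_i$. Differentiating gives

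$$\Phi'(p)=\sum_{i,j}r^{2(j-1)}\ \mathbb E\, f\big(v_{ij}\mid (S_p\setminus T_i)\cup\{v_{i1},\dots,v_{i,j-1}\}\big). \tag{7}$$

Let $p\le q\le\min\{1,p/r^2\}$. The event $v_{ij}\in S_q\setminus S_p$ has probability $(q-p)r^{2(j-1)}$ and is independent of $S_p\setminus T_i$. It forces $S_p\cap T_i=\{v_{i1},\dots,v_{i,j-1}\}$. Applying the definition of $\gamma$ to $S_p$ and $S_q\setminus S_p$, and taking expectations,

$$\Phi(q)-\Phi(p)\le(q-p)\,\Phi'(p)/\gamma. \tag{8}$$

**Growth of the slope.** For $a\geq0$, let $\mu_a$ be the average of $\Phi'$ on $I_a=[r^{a+1},r^a]$. Let $p$ minimize $\Phi'$ on $I_{a+1}$, and put $d=r^{a+1}-p\le|I_a|$. Eq. (8) with $q=r^a$ yields

$$d\,\Phi'(p)+|I_a|\,\mu_a\le(d+|I_a|)\,\Phi'(p)/\gamma.$$

Thus $\mu_a\le\xi\,\Phi'(p)\le\xi\mu_{a+1}$, where $\xi=2/\gamma-1\le1+4(1-\gamma)$.

**The slope near 0.** The set $S_p\setminus T_i$ is nonempty with probability at most $np$. So Eq. (7) gives

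$$\Phi'(p)\le\sum\nolimits_i\mathbb Ef(T_i\mid S_p\setminus T_i)\le\Sigma+n^2pW.$$

Let $J=\lceil\ln(2n^2/\epsilon)/\ln(1/r)\rceil$. Then $\Phi'\le\Sigma+\epsilon W/2$ on $[0,r^J]$. In particular $\mu_J$ obeys this bound, and $\mu_a\le\xi^J\mu_J$ for $a<J$. Integrating,

$$\Phi(1)\le\xi^J(\Sigma+\epsilon W/2). \tag{9}$$

**The value at 1.** Let $Y_q$ be the union of the $T_i$ with $\omega_i\le q$, and let $\Psi(q)=\mathbb Ef(Y_q)$. By Eq. (3),

$$(1-q)\Psi'(q)=\mathbb E\sum_{i:\,\omega_i>q}f(T_i\mid Y_q)\ge\frac\gamma k\big(W-\Psi(q)\big).$$

Hence $W-\Psi(q)\le(1-q)^{\gamma/k}W$. As $S_1\supseteq Y_{r^{2k}}$, we obtain $\Phi(1)\ge(1-\epsilon/2)W$.

Combining this with Eq. (9) and $\xi^{-J}\ge1-4(1-\gamma)J$ gives $\Sigma\ge(1-\epsilon-4(1-\gamma)J)W$. Finally, $J=O(\ln n)$ for fixed $k$ and $\epsilon$. □

**Theorem 5.** *In the setting of Theorem 3 with $n\ge2$, POB also achieves the ratio $1-1/e-2\epsilon-C'(1-\gamma_f)\ln n$ for every budget, where $C'$ depends only on $k$ and $\epsilon$.*

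*Proof.* Let $\rho=1-\epsilon-C'(1-\gamma_f)\ln n$. We may assume $\rho>0$, which implies $\gamma_f\ge1/2\ge\epsilon$. Apply Lemma 5 to the nonempty sets $Y\cap V_i$. Their costs sum to $c(Y)$, so $\rho$ is a valid rate. The claim follows from Lemma 2 and $1-e^{-\rho}\ge1-1/e-(1-\rho)$. □

**Corollary 2.** *Fix a subadditive site cost $c_0$ and $\epsilon>0$. Consider the costs $c_0^N$ and objectives with $\gamma_f\ge\gamma(n)$, where $\gamma(n)\to1$.*

1. *If $(1-\gamma(n))\ln n\to0$, the ratio $1-1/e-\epsilon$ is achievable in polynomial time for all large $n$.*
2. *If $(1-\gamma(n))\ln n\to\infty$, the ratio $1-e^{-1/\Lambda}+\epsilon$ requires $2^{n^{1-o(1)}}$ evaluations.*

*Proof.* Part 1 follows from Theorem 5. Part 2 follows from Theorem 4 with $\alpha=0$, where $t=n^{1-o(1)}$. □

### 5.4 Large Sites

We now drop the bound on the site size and assume only $\gamma_f\ge\gamma$. The usual greedy argument gives the following bound, even without separability.

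**Proposition 2.** *Let $c$ be subadditive and positive on nonempty sets, with largest discount $\Lambda$. Suppose that every item on which $f$ depends costs at most $\pi$. One chain, computed with $O(n^2)$ evaluations, achieves the ratio $1-e^{-(\gamma/\Lambda)(1-\pi/B)}$ for every $B\ge\pi$.*

*Proof.* Repeatedly add an item with the largest positive $f(v\mid X)/c(v)$. An optimal set $O$ has $\sum_{v\in O}c(v)\le\Lambda B$. So while $f(X)<\mathrm{OPT}_B$, this quotient is at least $\gamma(\mathrm{OPT}_B-f(X))/(\Lambda B)$. Take the first set whose value reaches $\mathrm{OPT}_B$ or whose prices sum to at least $B-\pi$, and conclude as in Lemma 2. □

The cost $c_0^N$ has the same $\Lambda$ as $c_0$. A second construction shows that, for fixed $\gamma<1$, the order $1/\Lambda$ is optimal already with polynomially many sites.

**Theorem 6.** *Let $c_0$ be any site cost on $k$ items, let $\gamma<1$, and let $t\ge2$ be an integer. There are $N=O(kt\log^2t)$ and a budget $B$ for $c_0^N$ with the following property. Every randomized algorithm making at most $Q$ evaluations has, on some $f$ with $\gamma_f\ge\gamma$, probability at most $(Q+1)k2^{-t}$ of returning a feasible set of value more than*

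$$\frac{12}{(1-\gamma)\Lambda}\cdot\mathrm{OPT}_B.$$

*Every item on which this $f$ depends costs at most $B/2$.*

*Proof.* **A distribution on bits.** Let $m\ge2$ be the least power of two with $m>8t\ln m$, so $m=O(t\log t)$. We need $m$ unbiased, $t$-wise independent bits of which at least $m/4$ always equal 1. Such distributions are known [Boppana *et al.*, 2019], and the following one suffices.

Evaluate a uniformly random polynomial of degree less than $t$ at all points of $\mathbb F_m$. Map each value to a bit by a balanced map, and add a fixed binary vector modulo 2. If that vector is chosen at random, a given polynomial yields fewer than $m/4$ ones with probability at most $e^{-m/8}$. Since $m^te^{-m/8}<1$, some vector works for all polynomials.

**The objective.** Let $D=\lceil6(k+1)m/t\rceil$ and $N=mD$, and choose $Z$ as in Theorem 4. Declare sites *live* at random, using the bits above for the hidden sites and independent fair bits for the others.

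Let $A$ attain $\Lambda$, and put $B=mc_0(A)$ and $\tau=1-\gamma$. Split $A$ into at most $k$ nonempty classes $A_j=\{v\in A:2^{j-1}<c_0(v)\le2^j\}$. Let $n_j(S)$ count the items of $S$ in copies of $A_j$ at live sites. With the expectation taken over the live sites, define

$$h_j(S)=-\frac1\tau\ln\mathbb E\,e^{-\tau n_j(S)},\qquad f_Z(S)=\sum\nolimits_j2^j\min\{h_j(S),\ m|A_j|/4\}.$$

**Its ratio.** Fix $X$ and a set $T$ disjoint from it. Reweight the distribution of live sites in proportion to $e^{-\tau n_j(X)}$, and let $q_v$ be the resulting probability that $n_j(v)=1$. Jensen's inequality gives $h_j(T\mid X)\le\sum_{v\in T}q_v$, while

$$h_j(v\mid X)=-\frac1\tau\ln\big(1-q_v(1-e^{-\tau})\big)\ge(1-\tau/2)\,q_v\ge\gamma q_v.$$

By Lemma 3(1), $\gamma_{f_Z}\ge\gamma$.

**Hiding $Z$.** Define $\bar h_j$ and $\bar f$ in the same way, with independent fair bits at all sites. A site with an independent bit at which $S$ meets $A_j$ contributes additively, by an amount between $1/4$ and $(\ln2)/\tau$.

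Fix $S$ and $j$. If $S$ meets $A_j$ at $(k+1)m$ sites or more, at least $km$ of them are not hidden. Then both $h_j(S)$ and $\bar h_j(S)$ reach the cap $m|A_j|/4$.

Otherwise, the expected number of hidden sites at which $S$ meets $A_j$ is at most $t/6$. This number is at most $t$ except with probability at most $2^{-t}$, and then $h_j(S)=\bar h_j(S)$ by $t$-wise independence. Hence $\Pr[f_Z(S)\ne\bar f(S)]\le k2^{-t}$.

**The gap.** At least $m/4$ hidden sites are always live. So the hidden copies of $A$, which cost $B$, have value

$$\sum\nolimits_j2^jm|A_j|/4\ge\Lambda B/4.$$

For any $S$, let $S_i$ be its part in the $i$-th copy of $A$. The numbers $2^j$ of the classes met by $S_i$ sum to at most $4\max_{v\in S_i}c_0(v)\le4c_0(S_i)$. Thus every feasible $S$ has $\bar f(S)\le4B(\ln2)/\tau\le3B/\tau$. Lemma 4 gives the claim. Each item of $A$ costs at most $B/m\le B/2$. □

Consider any class of subadditive costs that is closed under disjoint sums, and fix $\gamma\in(0,1)$. By Proposition 2 and Theorem 6, instances with $\pi\le B/2$ admit a constant ratio with polynomially many evaluations if and only if $\Lambda$ is bounded on the class.

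For the flat rate, $\Lambda=k$ and $K_B=mk$. Taking $t=\lceil\log_2^2k\rceil$ limits polynomial algorithms to the ratio $O(\log^3K_B/K_B)$, while the best single item already gives $\gamma/K_B$. The flat rate is also a routing cost, with each site at a leaf of a star around the depot. So the logarithmic guarantee for submodular objectives in Section 3.3 extends to no fixed $\gamma<1$.

The collapse also occurs for an explicit objective. In sparse regression, $f(S)$ is the squared multiple correlation $R^2$ of a target with the features in $S$, and the input is their covariance matrix. Das and Kempe [2018] proved that $\gamma_f$ is at least the smallest eigenvalue of the correlation matrix of the features. Like Natarajan [1995], we reduce from exact cover by 3-sets.

**Theorem 7.** *For all fixed $\gamma,\epsilon\in(0,1)$, it is NP-hard to achieve the ratio $n^{-1+\epsilon}$ for sparse regression with flat-rate sites of unbounded size, even when $\gamma_f\ge\gamma$.*

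*Proof.* Let $E_1,\dots,E_N$ be 3-subsets of $\{1,\dots,3q\}$. Put $\nu=\lceil(3q+1)/(1-\gamma)\rceil$ and $k=(q+1)\nu M^2$, for a positive integer $M$ chosen below.

Let the target $y$ and the variables $z_1,\dots,z_{3q}$ be independent standard normals. Site $i\ge1$ has the signal $\sum_{a\in E_i}z_a$, and site 0 has the signal $y/M+\sum_az_a$. Each site holds $k$ features, each equal to its signal plus independent normal noise of variance $\nu$. The budget is $q+1$ sites.

The covariance matrix of the features is at least $\nu I$, and its diagonal entries are at most $\nu+3q+1$. Hence $\gamma_f\ge\nu/(\nu+3q+1)\ge\gamma$.

Suppose that an exact cover exists. Take the average of the features at site 0, and subtract the averages at the $q$ sites of the cover. This leaves $y/M$ plus noise of variance $(q+1)\nu/k=1/M^2$. So $\mathrm{OPT}_B\ge1/2$.

Suppose that no exact cover exists. A feasible set that avoids site 0 has value 0. One that uses site 0 has at most $q$ other sites, and these miss some element $a$. Its features are linear in $z_a+y/M$ and in variables independent of $(z_a,y)$. Its value is therefore at most $1/M^2$.

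Here $n=(N+1)(q+1)\nu M^2$. A polynomially large $M$ makes $n^{-1+\epsilon}/2>1/M^2$, so the stated ratio would distinguish the two cases. □

## 6 Conclusion

For separable subadditive costs with sites of bounded size, Eq. (2) gives the exact value oracle threshold of subset selection for all $0\le\alpha\le\gamma<1$ with $\gamma>0$. POB comes within any fixed $\epsilon$ of it for every budget with one population. The result shows that the use of $\alpha_f$ in earlier work has a real cause: a bound on $\gamma_f$ alone loses the whole discount in the exponent once $(1-\gamma_f)\log n$ may be large.

Two cases remain open. For site costs that are not subadditive, Theorem 4 holds but we have no matching algorithm. For sites of unbounded size with $\alpha>0$, we have not determined the threshold.
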